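# Decaying Sensitivity of Typical Nonzero Solutions for Nonlinear Optimal Control Problems on Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite horizon optimal control of smooth, control-affine, exponentially null-controllable subsystems that interact only through a positive definite quadratic cost. Let the interaction graph be a chain, and let the initial states be independent and bounded, with bounded densities and the origin in their support. Under uniform bounds on these data, we prove that the sensitivity of the globally optimal solution decays exponentially with distance. The rate is deterministic and the prefactor is random. Neither the rate nor the tail bound for the prefactor depends on the number of subsystems. No convexity, second-order condition or weak coupling is required. As a consequence, the optimal value function has accurate separable approximations in the mean. An example shows that decay fails at exceptional initial states on chains. On three-dimensional grids, the same example has a boundary influence that, with probability at least 1/2, does not decay.

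*Keywords:* optimal control, interconnected nonlinear systems, decaying sensitivity, random initial states, separable approximation

## 1. Introduction

An optimal control problem for a large network can be treated locally only if the optimal behavior of each subsystem depends little on distant subsystems. This property, called decaying sensitivity, justifies distributed controllers. It is also the hypothesis under which Sperl et al. (2026) construct separable approximations of optimal value functions. Both applications need it at the states where the network operates, and these are in general far from equilibrium.

For linear dynamics the reference state plays no role, and exponential decay is well understood; see Shin et al. (2023), Zhang et al. (2023), Göttlich et al. (2025) and Zhou and Matias (2026). For nonlinear programs, Shin et al. (2022) treat small perturbations of a local solution at which uniform second-order conditions are assumed. Grüne and Sperl (2026) dispense with such conditions. For decoupled nonlinear dynamics and quadratic cost, they derive exponential decay for global optima from null-controllability, but only around the zero solution. Nonzero reference trajectories are the first problem they leave open.

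Away from the origin the problem is nonconvex, and a small perturbation can make the global optimum jump to another branch. In this paper we show that the answer therefore depends on both the reference state and the geometry of the network. For smooth control-affine subsystems on a chain, we prove exponential decay at typical reference states, for any strength of the coupling. Here "typical" refers to independent bounded initial states with bounded densities and the origin in their support. We then give one family of subsystems for which decay fails at an exceptional state on chains, and for which the influence of the boundary persists at random states on three-dimensional grids.

Several ideas come from the study of disordered systems. Gamarnik et al. (2014) prove correlation decay for random decision networks with finitely many actions when the interactions are weak relative to the randomness. Aizenman and Wehr (1990) and Dario et al. (2021) allow arbitrary coupling in low-dimensional spin systems, and control spatial averages. The closest analogue of our theorem is the hyperbolicity of minimizers of randomly forced Lagrangian systems on a torus, with time in the role of the node index (E et al., 2000; Khanin and Zhang, 2012; Iturriaga et al., 2017). From that theory we take the use of stretches with small forcing, and the derivation of nondegeneracy from second derivatives of semiconcave functions.

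The new difficulty is that the unknown at each node is a whole trajectory, while the randomness is only its finite-dimensional initial value. We overcome it by a quantitative, spatially local version of the classical fact that differentiability of the value function implies uniqueness of the optimal trajectory (Cannarsa and Sinestrari, 2004). The three-dimensional example adapts the Peierls argument of Ding and Zhuang (2021).

Section 2 describes the setting and Section 3 states the results. Section 4 proves the decay estimates, Section 5 treats the counterexamples, and Section 6 concludes.

## 2. Setting

### 2.1 Dynamics and Norm Conventions

For $i\in\mathcal V=\{1,\dots,s\}$ we consider
$$\dot x_i=f_i(x_i,u_i)=a_i(x_i)+B_i(x_i)u_i,\qquad x_i(0)=\xi_i\in\mathbb R^{n_i},\tag{1}$$
with $a_i(0)=0$ and unconstrained controls $u_i\in L_2(0,\infty;\mathbb R^{m_i})$. Euclidean norms are written $|\cdot|$. The norm and inner product of $L_2$, and of products of Hilbert spaces, are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For an arbitrary fixed $r_0>0$, initial states are taken from
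$$\Omega=\{\xi:\ |\xi_i|\le r_0\text{ for all }i\}.$$

### 2.2 Optimal Control Problem

The optimal control problem (OCP) is to minimize
$$J(\xi,u)=\int_0^\infty \Big(x^TQx+\sum_i u_i^TR_iu_i\Big)dt,\tag{2}$$
where $Q$ and $R_i$ are symmetric and, for some $0<\mu\le M$,
$$\mu I\preceq Q\preceq MI,\qquad \mu I\preceq R_i\preceq MI.\tag{3}$$
The optimal value is $V(\xi)$. Nodes $i\ne j$ are adjacent if $Q_{ij}\neq0$. We call the OCP a *chain* if $Q_{ij}=0$ for $|i-j|\ge2$, and then write $\operatorname{d}(i,\mathcal W)=\min_{j\in\mathcal W}|i-j|$.

### 2.3 Problem Formulation

Let $(x,u)$ be globally optimal for a reference state $\xi\in\Omega$, and let $(x',u')$ be globally optimal for $\xi'\in\Omega$. We want to bound
$$\Delta_j=\|x_j'-x_j\|+\|u_j'-u_j\|$$
in terms of the distance from $j$ to the nodes where $\xi'\neq\xi$, uniformly in $s$. The reference $\xi$ is random. The perturbed state $\xi'$ is arbitrary and may be chosen with knowledge of $\xi$.

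## 3. Main Result

**Assumption 1.** There is $L>0$, and for each $r>0$ there are $C_r,\sigma_r>0$, such that for all $i$:

1. $n_i,m_i\le L$. The maps $a_i,B_i$ are $C^3$, and their derivatives of order $0$ to $3$ are bounded by $C_r$ on $\{|x_i|\le r\}$.
2. $x_i^Tf_i(x_i,u_i)\le L(|x_i|^2+|u_i|^2)$ for all $x_i,u_i$.
3. For $|\xi_i|\le r$ there is a control with $|x_i(t)|,|u_i(t)|\le C_re^{-\sigma_rt}|\xi_i|$ for all $t\ge0$.

Item 3 is the null-controllability condition of Grüne and Sperl (2026), imposed on each subsystem and every bounded set. Item 2 gives forward completeness and
$$|x_i(t)|^2\le|x_i(t')|^2+2L\int_{t'}^t(|x_i|^2+|u_i|^2),\qquad t'\le t.\tag{4}$$
Optimal controls exist, also when the trajectories of some subsystems are prescribed. Indeed, a minimizing sequence has a subsequence along which $(x,u)$ converges weakly in $L_2$ and $x$ converges locally uniformly. The limit solves (1), which is affine in $u$, and the cost is convex in $(x,u)$.

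**Assumption 2.** The states $\xi_1,\dots,\xi_s$ are independent, satisfy $|\xi_i|\le r_0$, and have densities bounded by $L$. For every $\varepsilon>0$ there is $\pi(\varepsilon)>0$ with $\mathbb P(|\xi_i|\le\varepsilon)\ge\pi(\varepsilon)$ for all $i$.

The uniform distribution on $\Omega$ is an example. Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\mu,M,r_0$ and the constants in the two assumptions, and never on $s$.

**Theorem 3.** *Consider a chain (1)–(3) satisfying Assumptions 1 and 2. There are a constant $\rho\in(0,1)$, depending on the same data as $C$, and random variables $S_i=S_i(\xi)$ with*
$$\mathbb P(S_i>t)\le C\exp\big(-c(\log t)^{1/16}\big),\qquad t\ge1,\tag{5}$$
*such that, almost surely, the optimal solution for $\xi$ is unique and the following holds for every $\xi'\in\Omega$ and every optimal solution for $\xi'$.*

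*(a) If $\xi'$ differs from $\xi$ only at the node $i^*$, then for all nonempty $\mathcal W\subseteq\mathcal V$,*
$$\sum_{j\in\mathcal W}\Delta_j\le S_{i^*}\,\rho^{\operatorname{d}(i^*,\mathcal W)}\,|\xi'_{i^*}-\xi_{i^*}|.$$

*(b) If $\xi_i'=\xi_i$ whenever $|i-j|\le d$, then $\Delta_j\le S_j\rho^d$.*

Part (a) has the form of the known estimate around the zero solution. Part (b) says that the initial states near $j$ determine the optimal control of subsystem $j$ up to an exponentially small error.

Let $\xi^{[a,b]}$ be obtained from $\xi$ by setting all states outside $[a,b]$ to zero. On a chain, the separable approximation of Sperl et al. (2026) is
$$\Psi_l(\xi)=\sum_{j=1}^s\Big(V(\xi^{[j,j+l]})-V(\xi^{[j+1,j+l]})\Big).$$

**Corollary 4.** *Under the assumptions of Theorem 3, $\ \mathbb E|V(\xi)-\Psi_l(\xi)|\le Cs\,e^{-c\sqrt l}$ for all $l\ge1$.*

Thus summands involving $O(\log^2(s/\varepsilon))$ subsystems suffice for mean error $\varepsilon$.

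To describe the limits of Theorem 3, consider on a graph with edge set $\mathcal E$ the subsystems $x_i=(y_i,z_i)\in\mathbb R^2$ and the running cost
$$\dot y_i=u_i,\quad \dot z_i=-(1+y_i^2)z_i,\qquad \sum_i(y_i^2+z_i^2+u_i^2)+\kappa\sum_{\{i,j\}\in\mathcal E}(y_i-y_j)^2.\tag{6}$$
Assumption 1 holds, with $u_i=-y_i$ in item 3.

**Theorem 5.** *There are $\kappa,\zeta^*,r_0,h_0,c_0>0$ and a common law of the $\xi_i$ satisfying Assumption 2 such that (6) has the following properties.*

*(a) On a chain of any length, let $\xi^\pm_1=(\pm h,\zeta^*)$ with $0<h\le h_0$, and let $\xi_i^\pm=(0,\zeta^*)$ for $i\geq2$. Then all optimal trajectories $x^\pm$ for $\xi^\pm$ satisfy $\|x_j^+-x_j^-\|\ge c_0$ at every node $j$.*

*(b) On the grid $\{-d,\dots,d\}^3$ with any $d\ge1$, the following holds with probability at least $1/2$. There are $\xi^\pm\in\Omega$, differing from $\xi$ only on the surface of the grid, such that all their optimal trajectories satisfy $\|x_0^+-x_0^-\|\ge c_0$ at the center.*

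By (a), the prefactors in Theorem 3 cannot be bounded uniformly in $\xi$ and $s$. By (b), Theorem 3(b) is false on three-dimensional grids, whatever decay rate is proposed.

**Remark 6 (Scope).** Theorem 3 extends to rings and to strips of bounded width. More generally, it holds at any node of a connected graph whose spheres about that node have bounded cardinality: merge each sphere into one subsystem. The constants produced by the proof are very conservative. Moreover, (5) provides no finite moment of $S_i$, so we do not claim exponential decay in the mean.

## 4. Proof of the main result

A stretch of small initial states attenuates perturbations (Subsection 4.2), but the nonconvex regions between such stretches can amplify them. Subsection 4.3 bounds this amplification in probability, independently of the length of the region. Subsection 4.4 shows that attenuation prevails. Subsections 4.5 and 4.6 turn this into a deterministic rate.

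To avoid special cases at the ends, we extend the index set to $\mathbb Z$ by trivial subsystems with $n_i=m_i=0$. The letters $\mathcal I,\mathcal J$ denote finite intervals, and $\mathcal I^+$ is $\mathcal I$ together with its two neighbors. When two solutions are compared, the prefix $\delta$ denotes their difference.

### 4.1 Coordinates

Put $A_i=Da_i(0)$ and $\bar B_i=B_i(0)$. Take the solutions of Assumption 1 that start at $\varepsilon b$ with $|b|=1$, divide them by $\varepsilon$, and pass to a weak limit as $\varepsilon\to0$. This gives a solution of $\dot x=A_ix+\bar B_iu$, $x(0)=b$, with $\|x\|^2+\|u\|^2\le C$. Hence the Riccati matrix for identity weights satisfies $P_i\preceq CI$. Also $P_i\succeq cI$, because $A_i,\bar B_i$ are bounded. Therefore $F_i=-\bar B_i^TP_i$ satisfies
$$|F_i|\le C,\qquad |e^{(A_i+\bar B_iF_i)t}|\le Ce^{-ct}.$$

We write $u_i=F_ix_i+v_i$ and describe a solution of (1) with $x_i,u_i\in L_2$ by $w_i=(\xi_i,v_i)\in\mathbb R^{n_i}\times L_2$. A family $w=(w_i)$ is a *configuration*. We set
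$$N_i(w)^2=|\xi_i|^2+\|x_i\|^2+\|u_i\|^2,$$
so that $\|w_i\|\le CN_i(w)$.

**Lemma 7.** *If $N_i(w)\le K$, then $w_i\mapsto(x_i,u_i)\in H^1\times L_2$ is defined on a ball around $w_i$, where it has bounded first and second derivatives and a Lipschitz second derivative. The radius and the bounds depend only on $K$ and the data.*

*Proof.* By (4), $x_i$ is bounded in $L_\infty$, hence in $H^1$. Since $H^1\subset L_\infty$, the map
$$(x,\xi,v)\mapsto\big(\dot x-f_i(x,F_ix+v),\,x(0)-\xi\big)\in L_2\times\mathbb R^{n_i}$$
has the stated regularity on bounded subsets of $H^1\times\mathbb R^{n_i}\times L_2$. Its $x$-derivative is
$$z\mapsto\big(\dot z-(A_i+\bar B_iF_i+D(t))z,\ z(0)\big),\qquad \|D\|_{L_2}\le C.$$
By Gronwall's inequality, the associated transition matrix is bounded by
$$C\exp\big(-c(t-t')+C\sqrt{t-t'}\big)\le Ce^{-c(t-t')/2}.\tag{7}$$
So the $x$-derivative has a uniformly bounded inverse, and the implicit function theorem applies with uniform constants. ∎

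In particular, $\|\delta x_i\|+\|\delta u_i\|\le C\|\delta w_i\|$ for two configurations with $N_i\le K$. If $\|\delta w_i\|$ exceeds the radius in the lemma, this is trivial.

Let $E_{\mathcal I}(w)$ be the sum of the terms of (2) that involve only nodes in $\mathcal I$. Its Hessian is block tridiagonal. Its gradients are $\nabla_{\xi_j}E_{\mathcal I}=p_j(0)$ and $\nabla_{v_j}E_{\mathcal I}=g_j$, where
$$g_j=2R_ju_j+B_j(x_j)^Tp_j,\qquad -\dot p_j=\partial_xf_j(x_j,u_j)^Tp_j+2\sum_{i\in\mathcal I}Q_{ji}x_i+F_j^Tg_j.\tag{8}$$
Here $p_j$ is the $L_2$ solution of the adjoint equation. By (7), $\|p_j\|_{L_\infty}\le C$ whenever $N_{j-1},N_j,N_{j+1}\le C$.

### 4.2 Attenuation near the zero solution

Let $V_{\mathcal I}(\xi)$ be the minimum of $E_{\mathcal I}$ for the initial state $\xi$, and let $\bar w^{\mathcal I}$ be a minimizer, extended by zero outside $\mathcal I$. The *excess* of a configuration with initial state $\xi$ is
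$$\operatorname{ex}_{\mathcal I}(w)=E_{\mathcal I}(w)-V_{\mathcal I}(\xi).$$
We write $w^{(t)}$ for the configuration of the shifted solution $(x(t+\cdot),u(t+\cdot))$. The next proof is the comparison argument of Grüne and Sperl (2026), in the hole-filling form of Widman (1971).

**Lemma 8.** *Let $|\xi_i|\le r_0+1$ on $\mathcal I$, let $k\in\mathcal I$, and put $\chi=\operatorname{ex}_{\mathcal I}(w)$. Then $N_k(w)^2\le C(1+\chi)$. If $\chi\le1$, then $N_k(w^{(t)})^2\le C(e^{-ct}+\chi)$ for $t\ge1$.*

*Proof.* Put $\Sigma_n=\sum_{|i-k|\le n}N_i^2$ and $X_n=\sum_{|i-k|\le n}|\xi_i|^2$, with sums restricted to $\mathcal I$. Replacing the controls with $|i-k|\le n$ by the null controls of Assumption 1 lowers the cost by at most $\chi$. The modified block interacts only with nodes at distance $n+1$. So (3) and Young's inequality give
$$\Sigma_n\le C(X_n+\chi+\Sigma_{n+1}-\Sigma_n).$$
Hence $\Sigma_n\le\theta_0\Sigma_{n+1}+X_n+\chi$ with $\theta_0=C/(C+1)$. Iteration yields
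$$N_k^2\le\theta_0^m\Sigma_m+C\sum_{|i-k|<m}\theta_0^{|i-k|}|\xi_i|^2+C\chi.\tag{9}$$
Letting $m\to\infty$ proves the first claim.

If $\chi\le1$, then $|x_i(t)|\le C$ by (4), and $w^{(t)}$ has excess at most $\chi$. Thus (9) holds for $w^{(t)}$ with some $\theta_1<1$ in place of $\theta_0$. For $\theta_2\in(\theta_1,1)$, the function $\psi(t)=\sum_i\theta_2^{|i-k|}\int_t^\infty(|x_i|^2+|u_i|^2)$ then satisfies
$$\psi(t)\le C\sum_i\theta_2^{|i-k|}|x_i(t)|^2+C\chi\le-C\dot\psi(t)+C\chi.$$
So $\psi(t)\le C(e^{-ct}+\chi)$. Averaging (4) over $t'\in[t-1,t]$ gives $|x_k(t)|^2\le C\psi(t-1)$. ∎

Fix $K$ such that $N_k\le K-1$ whenever $\chi=0$ in Lemma 8. Given $\xi$, we call a configuration *optimal on $\mathcal I$* if

- its initial states on $\mathcal I$ are those of $\xi$,
- $N_i\le K$ on $\mathcal I^+$, and
- no change of the controls in $\mathcal I$ lowers $E_{\mathcal I^+}$.

This property passes to subintervals. It holds for $\bar w^{\mathcal I}$, and for every optimal solution of the full OCP whose initial state $\xi'\in\Omega$ agrees with $\xi$ on $\mathcal I$. If $w$ is optimal on $\mathcal I\supseteq[k-m+1,k+m-1]$, the derivation of (9), with sums over $\mathcal I^+$, gives
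$$N_k(w)^2\le C\max_{i\in\mathcal I}|\xi_i|^2+Cm\theta_0^m.\tag{10}$$

**Lemma 9.** *There are $\varepsilon_0>0$ and $\theta\in[\theta_0,1)$ with the following property. Let $\mathcal J\subseteq\mathcal I$, and let $w,w'$ be configurations on $\mathcal I$ with $\|w_i\|,\|w_i'\|\le\varepsilon_0$ on $\mathcal J^+\cap\mathcal I$. Then for $k\in\mathcal J$,*
$$\|\delta v_k\|^2\le C\sum_{i\in\mathcal J}\theta^{|i-k|}\big(\|\delta g_i\|^2+|\delta\xi_i|^2\big)+C\sum_{i\in(\mathcal J^+\cap\mathcal I)\setminus\mathcal J}\theta^{|i-k|}\|\delta w_i\|^2.$$

*Proof.* At $w=0$, the second derivative of $E_{\mathcal I}$ in a direction $v$ is twice the cost of the linearized solution $(x,u)$. Since $v_i=u_i-F_ix_i$, this is at least $c\|v\|^2$. By Lemma 7 and tridiagonality, the Hessian in $v_{\mathcal J}$ changes by at most $C\varepsilon_0$ in operator norm on the set considered. For small $\varepsilon_0$, its average $\mathsf H$ over the segment from $w$ to $w'$ therefore satisfies $cI\preceq\mathsf H\preceq CI$.

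The series $\mathsf H^{-1}=C^{-1}\sum_n(I-\mathsf H/C)^n$ shows that $\|(\mathsf H^{-1})_{ki}\|\le C\theta^{|k-i|}$, as in Demko et al. (1984). The $i$th component of $\delta g_{\mathcal J}-\mathsf H\delta v_{\mathcal J}$ is bounded by $C$ times the sum of the quantities $|\delta\xi_{i'}|$, $i'\in\mathcal J$, and $\|\delta w_{i'}\|$, $i'\notin\mathcal J$, with $|i'-i|\le1$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.3 Nondegeneracy of typical optimal solutions

The next lemma takes the place of a second-order condition. It applies to all competitors, near or far, and is uniform in the length of $\mathcal I$.

**Lemma 10.** *There are random variables $\Gamma_k^{\mathcal I}\ge1$, $k\in\mathcal I$, determined by $\xi_{\mathcal I}$, with*
$$\mathbb E\,(\Gamma_k^{\mathcal I})^{1/2}\le C\tag{11}$$
*and the following property. If $\Gamma_k^{\mathcal I}<\infty$, every configuration $w$ with initial state $\xi$ satisfies*
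$$\|w_k-\bar w_k^{\mathcal I}\|^2\le\Gamma_k^{\mathcal I}\operatorname{ex}_{\mathcal I}(w).\tag{12}$$
*If $\operatorname{ex}_{\mathcal I}(w)\le1$, the same bound holds for $|p_k(0)-\bar p_k(0)|^2$, where $\bar p$ is the adjoint of $\bar w^{\mathcal I}$. For independent states in $\Omega$, the constant in (11) depends on their laws only through the bound on the densities.*

*Proof.* Write $\bar w=\bar w^{\mathcal I}$ and $\chi=\operatorname{ex}_{\mathcal I}(w)$.

*Step 1: second differences.* Let $b$ be a coordinate vector belonging to node $j$. Suppose $\chi\le1$, keep $v$ fixed, and move the initial state. Lemmas 7 and 8 give a constant $r_1\in(0,1)$ with
$$V_{\mathcal I}(\xi+hb)\le V_{\mathcal I}(\xi)+\chi+h\,b^Tp_j(0)+Ch^2,\qquad|h|\le r_1.\tag{13}$$
This holds whenever all $|\xi_i|\le r_0+1$. Taking $w=\bar w$, we see that along each line in direction $b$ within this region, $V_{\mathcal I}$ is $C$-Lipschitz and $\varphi(h)=Ch^2-V_{\mathcal I}(\xi+hb)$ has a local supporting line at every point. So $\varphi$ is convex, and $\varphi''$ is a positive measure of mass at most $C$. Define
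$$\Theta_j=1+\max_b\sup_{0<h\le r_1}\frac{\big(2V_{\mathcal I}(\xi)-V_{\mathcal I}(\xi+hb)-V_{\mathcal I}(\xi-hb)\big)_+}{h^2},$$
with $\Theta_j=1$ at trivial nodes. The quotient is at most $\varphi''((-h,h))/h$. The weak-type Hardy–Littlewood maximal inequality on each line, Fubini's theorem and the density bound yield $\mathbb P(\Theta_j>t)\le C/t$. Consequently
$$\Gamma_k^{\mathcal I}=C_*\sum_{j\in\mathcal I}\theta^{|j-k|}\Theta_j$$
satisfies (11), by subadditivity of the square root. We now verify the other claims for a large constant $C_*$.

*Step 2: initial adjoints.* Let $\chi\le1$. Adding (13) for $(w,h)$ and for $(\bar w,-h)$ gives
$$0\le\chi+h\,b^T\delta p_j(0)+C\Theta_jh^2,\qquad |h|\le r_1.$$
Since $|\delta p_j(0)|$ is bounded, the minimizing $h$ is admissible once $C$ is large enough. Moreover, a gradient step in $v_j$ with a small fixed step size lowers the cost by $c\|g_j\|^2$. Hence
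$$|\delta p_j(0)|^2\le C\Theta_j\chi,\qquad\|g_j\|^2\le C\chi.\tag{14}$$

*Step 3: whole trajectories.* By Lemma 8 there are constants $T\ge1$ and $\chi_0\in(0,1]$ such that $\|w_i^{(T)}\|,\|\bar w_i^{(T)}\|\le\varepsilon_0$ for all $i$ if $\chi\le\chi_0$. For $\chi>\chi_0$, (12) follows directly from Lemma 8, so let $\chi\le\chi_0$.

Solve the first equation in (8) for $u_j$ and substitute the result into the state and adjoint equations. As $x$ and $p$ are bounded at each node, $(\dot x_j,\dot p_j)$ equals a uniformly Lipschitz function of $(x_{j-1},x_j,x_{j+1},p_j)$ plus a term bounded by $C|g_j|$. For $\bar w$ the latter term vanishes. Thus
$$\phi(t)=\sum_j\theta^{|j-k|}\big(|\delta x_j(t)|^2+|\delta p_j(t)|^2\big)$$
satisfies $\dot\phi\le C\phi+C\sum_j\theta^{|j-k|}|g_j(t)|^2$. Since $\delta x(0)=0$, Gronwall's inequality and (14) give
$$\sup_{[0,T]}\phi\le C\chi\sum_j\theta^{|j-k|}\Theta_j.$$
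By (8), a bound of the same form holds for $\int_0^T|\delta v_k|^2$. It also holds for $\int_T^\infty|\delta v_k|^2$, by Lemma 9 with $\mathcal J=\mathcal I$ applied to $w^{(T)}$ and $\bar w^{(T)}$. Indeed, their gradients are $g(T+\cdot)$ and $0$, and their initial states differ by $\delta x(T)$. ∎

### 4.4 Propagation of perturbations along the chain

Let $\mathcal J\subseteq\mathcal I$. Write $w[\mathcal J]$ for the configuration that equals $w$ on $\mathcal J$ and $\bar w^{\mathcal I}$ elsewhere. Let $\partial\mathcal J$ be the set of endpoints of the two edges leaving $\mathcal J$. We use an exchange argument in the manner of Aubry and Le Daeron (1983).

**Lemma 11.** *If $w$ is optimal on $\mathcal J$, then $\operatorname{ex}_{\mathcal I}(w[\mathcal J])\le C\sum_{k\in\partial\mathcal J}\|w_k-\bar w_k^{\mathcal I}\|^2$.*

*Proof.* Let $\tilde w$ equal $\bar w^{\mathcal I}$ on $\mathcal J$ and $w$ elsewhere. All terms except those of the two edges cancel, so
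$$\operatorname{ex}_{\mathcal I}(w[\mathcal J])+\big(E_{\mathcal J^+}(\tilde w)-E_{\mathcal J^+}(w)\big)=-2\sum_{i\in\mathcal J,\,j\notin\mathcal J}\langle\delta x_i,Q_{ij}\delta x_j\rangle.\tag{15}$$
The bracket is nonnegative because $w$ is optimal on $\mathcal J$. ∎

We call an edge $\{k,k+1\}\subseteq\mathcal I$ *$\eta$-pinned in $\mathcal I$* if any two configurations that are optimal on $\mathcal I$ differ by at most $\eta$ at $k$ and at $k+1$.

**Lemma 12.** *Let $\mathcal I$ have $n$ nodes. There is an event, determined by $\xi_{\mathcal I}$ and of probability at least $1-Ce^{-c\sqrt n}$, on which some edge is $e^{-c\sqrt n}$-pinned in $\mathcal I$.*

*Proof.* It suffices to show that, for large $n$, the middle edge is $e^{-cn}$-pinned on an event that is determined by $\xi_{\mathcal I}$ and has probability at least $1/2$. The lemma then follows by independence, on applying this to $\lfloor\sqrt n\rfloor$ disjoint subintervals of length $\lfloor\sqrt n\rfloor$.

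Let $w$ be optimal on $\mathcal I$, and put $\delta w=w-\bar w^{\mathcal I}$. A *cell* is an interval $[k-2m+1,k+2m]\subseteq\mathcal I$, with middle edge $\{k,k+1\}$. It is *quiet* if $|\xi_i|\le\varepsilon_1$ at all its nodes. By (10), we can fix $\varepsilon_1>0$ such that, for all large $m$, both $w$ and $\bar w^{\mathcal I}$ have norm at most $\varepsilon_0$ at the nodes $k-m,\dots,k+m+1$ of a quiet cell. Lemma 9 then gives
$$\|\delta w_k\|^2+\|\delta w_{k+1}\|^2\le C\theta^m\big(\|\delta w_{k-m}\|^2+\|\delta w_{k+m+1}\|^2\big).\tag{16}$$

A quiet cell is *good* if $\Gamma^{\mathcal I}_{k-m}+\Gamma^{\mathcal I}_{k+m+1}\le\theta^{-m/2}$. Conditionally on a given cell being quiet, the initial states are still independent, with densities at most $L/\pi(\varepsilon_1)$. So (11) implies
$$\mathbb P(\text{not good}\mid\text{quiet})\le C\theta^{m/4}.\tag{17}$$
The constants in (16) and (17) do not depend on $m$.

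Suppose there are $\nu$ disjoint good cells on each side of the middle edge of $\mathcal I$. Pair them from the outside inwards. Let $\mathcal J_0=\mathcal I$, and let $\mathcal J_q$ be the interval between the middle edges of the $q$th pair. The cells of pair $q+1$ lie in $\mathcal J_q$. Apply Lemma 11, then (16), and then (12) for $w[\mathcal J_q]$. This yields
$$\operatorname{ex}_{\mathcal I}(w[\mathcal J_{q+1}])\le C\theta^{m/2}\operatorname{ex}_{\mathcal I}(w[\mathcal J_q]).$$
Nothing is required of the nodes between consecutive good cells. Fix $m$ so large that this factor is at most $1/2$ and the bound in (17) is at most $1/40$. Lemma 11 also gives $\operatorname{ex}_{\mathcal I}(w[\mathcal J_0])\le C$. By (12), the two middle nodes $j$ of $\mathcal I$ satisfy
$$\|\delta w_j\|^2\le C\,\Gamma_j^{\mathcal I}\,2^{-\nu}.\tag{18}$$

It remains to count good cells. Fill one side with disjoint cells, and let $\Pi$ be the expected number of quiet ones. These events are independent and have probability at least $\pi(\varepsilon_1)^{4m}$, so $\Pi\ge cn$. By Chebyshev's inequality, at least $\Pi/2$ cells are quiet, except with probability $4/\Pi$. By (17) and Markov's inequality, at most $\Pi/4$ cells are quiet but not good, except with probability $1/10$.

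The same holds on the other side. Finally, $\Gamma_j^{\mathcal I}\le n$ at the middle nodes, except with probability $Cn^{-1/2}$. For large $n$, all these events hold together with probability at least $1/2$, and then (18) applies with $\nu\ge cn$. ∎

### 4.5 From pinning to contraction

Pinning bounds a difference in absolute terms. To iterate, we need a bound relative to nearby differences, however small these are.

**Lemma 13.** *Let $\mathcal I=[j-2n,j+2n]$ with $n\ge1$. There is an event $\mathcal C_{j,n}$, determined by $\xi_{\mathcal I}$ and of probability at least $1-Ce^{-c\sqrt n}$, on which any two configurations $w,w'$ that are optimal on $\mathcal I$ satisfy*
$$\|w_j'-w_j\|\le\tfrac12\max_{|k-j|\le n}\|w_k'-w_k\|.$$

*Proof.* We may assume that $n$ is large, taking the empty event otherwise. Put $\mathcal J=[j-n+1,j+n-1]$, $\bar w=\bar w^{\mathcal I}$, $\Gamma=\sum_k\Gamma_k^{\mathcal I}$, and $\eta=e^{-c\sqrt n}$ with $c$ small. Let $\mathcal C_{j,n}$ be the event that $\Gamma\le\eta^{-1/8}$ and that the events of Lemma 12 occur for the two components of $\mathcal I\setminus\mathcal J^+$ and the two components of $\mathcal J\setminus\{j\}$. It has the required probability by (11) and Lemma 12. On this event, each of the four components contains an $\eta$-pinned edge.

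Summing (12) over $k$ shows that every configuration $\tilde w$ with initial state $\xi$ satisfies
$$\|\tilde w-\bar w\|^2\le\Gamma\operatorname{ex}_{\mathcal I}(\tilde w).\tag{19}$$
In particular, the Hessian $\mathsf H$ of $E_{\mathcal I}$ in $v$ at $\bar w$ satisfies $\mathsf H\succeq\Gamma^{-1}I$.

Apply Lemma 11 between the two outer pinned edges. By (19), both $w$ and $w'$ are within $C\sqrt\Gamma\eta$ of $\bar w$ on $\mathcal J^+$. We may assume that they differ there. Let $z$ be the restriction of $w'-w$ to $\mathcal J^+$, normalized to $\|z\|=1$. It has no $\xi$-component. The $v$-gradients of $w$ and $w'$ vanish on $\mathcal J$ and the Hessian is Lipschitz, so
$$\|(\mathsf Hz)_{\mathcal J}\|\le C\sqrt\Gamma\eta.\tag{20}$$

We now reproduce $z$ at the amplitude $\sqrt\eta$, which pinning can detect. Let $\hat w$ minimize $E_{\mathcal I}$ among the configurations with initial state $\xi$ that equal $\bar w+\sqrt\eta z$ outside $\mathcal J$. Then
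$$\operatorname{ex}_{\mathcal I}(\hat w)\le\operatorname{ex}_{\mathcal I}(\bar w+\sqrt\eta z)\le C\eta.$$
By (19), $\|\hat w-\bar w\|^2\le C\Gamma\eta$. For large $n$ this implies $N_i(\hat w)\le K$, so $\hat w$ is optimal on $\mathcal J$. Taylor expansion of its gradient gives $\|(\mathsf H(\hat w-\bar w))_{\mathcal J}\|\le C\Gamma\eta$. The vector $\hat w-\bar w-\sqrt\eta z$ is supported in $\mathcal J$. Hence (20) and $\mathsf H\succeq\Gamma^{-1}I$ yield
$$\|\hat w-\bar w-\sqrt\eta z\|\le C\Gamma^2\eta.$$

Lemma 11, applied to $\hat w$ between the two inner pinned edges, and (19) give $\|\hat w_j-\bar w_j\|\le C\sqrt\Gamma\eta$. Therefore $\|z_j\|\le C\Gamma^2\sqrt\eta\le C\eta^{1/4}$. The claim follows once $C\eta^{1/4}\sqrt{2n+1}\le1/2$. ∎

### 4.6 Proofs of Theorem 3 and Corollary 4

We use the inequality of McDiarmid (1989): if a function $Y$ of independent variables changes by at most $b_i$ when the $i$th variable is changed, then
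$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\Big(-2t^2\Big/\sum_ib_i^2\Big).$$

*Proof of Theorem 3.* Almost sure uniqueness follows from Lemma 10 with $\mathcal I=\mathcal V$.

*Step 1: a deterministic rate.* Let $\tau_k$ be the least $n$ for which $\mathcal C_{k,n}$ occurs. Then $\mathbb P(\tau_k>n)\le Ce^{-c\sqrt n}$, so $\mathbb E\tau_k^2\le C$. For $d$ larger than a constant $d_0$, set
$$n=\lfloor d^{1/8}\rfloor,\qquad Y=\sum_{|k-j|\le d}\min(\tau_k,n)^2.$$
We have $\mathbb EY\le C_1d$ for a constant $C_1$. The variable $Y$ depends on at most $Cd$ initial states, each of which changes it by at most $(4n+1)n^2$. By McDiarmid's inequality and a union bound, the event
$$\mathcal D_{j,d}=\{Y\le2C_1d\text{ and }\tau_k\le n\text{ for all }|k-j|\le d\}$$
has probability at least $1-C\exp(-cd^{1/16})$.

On this event, let $w,w'$ be optimal on $[j-d,j+d]$, with $\delta w_j\neq0$. From any node $k$ with $|k-j|\le d-2n$, Lemma 13 lets us jump a distance of at most $\tau_k$ to a node where $\|\delta w\|$ is at least twice as large. Start at $j$ and jump until this range is left. The visited nodes are distinct, so this happens after finitely many jumps, say $\nu$. Their total length exceeds $d-2n\ge d/2$. The Cauchy–Schwarz inequality gives $(d/2)^2\le\nu Y$, hence $\nu\ge cd$. Thus, with a constant $\rho_0<1$,
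$$\|\delta w_j\|\le\rho_0^d\max_{|k-j|\le d}\|\delta w_k\|.\tag{21}$$

Let $D_i$ be the least integer $D>d_0$ such that $\mathcal D_{i,d}$ and $\mathcal D_{i\pm(d+1),d}$ occur for all $d\ge D$. Then $\mathbb P(D_i>d)\le C\exp(-cd^{1/16})$. For $j\in\{i,i\pm(d+1)\}$, inequality (21) holds for every $d\ge0$ if $\rho_0^d$ is replaced by $\rho_0^{d-D_i}$. Optimal solutions satisfy $\|\delta w_k\|\le C$, so in case (b) we obtain
$$\Delta_j\le C\rho_0^{d-D_j}.\tag{22}$$

*Step 2: linear dependence on the perturbation.* In case (a), put $i=i^*$, $h=\xi_i'-\xi_i$, $E=E_{\mathcal V}$ and $\Gamma_k=\Gamma_k^{\mathcal V}$. Let $w,w'$ be the optimal configurations for $\xi,\xi'$. We claim that
$$\|\delta w_k\|\le C\sqrt{\Gamma_k\Gamma_i}\,|h|,\qquad k\in\mathcal V.\tag{23}$$
It suffices to treat $|h|$ below a small constant. Consider $\tilde w=(\xi,v')$ and $\tilde w'=(\xi',v)$, which are configurations by Lemma 7. Since $E(w')\le E(\tilde w')$, the excess $\chi$ of $\tilde w$ satisfies
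$$\chi\le\big(E(\tilde w)-E(w')\big)+\big(E(\tilde w')-E(w)\big)\le|h|\,|\tilde p_i(0)-p_i(0)|+C|h|^2.$$
In particular $\chi\le1$. Lemma 10 then gives $\chi\le|h|\sqrt{\Gamma_i\chi}+C|h|^2$, so $\chi\le C\Gamma_i|h|^2$. Now (23) follows from (12).

*Step 3: conclusion.* By (11), $\Lambda_i=\max_{k\in\mathcal V}\Gamma_k(1+|k-i|)^{-4}$ satisfies $\mathbb E\Lambda_i^{1/2}\le C$. For $j\ne i$, combine (23) with Step 1 for $d=|j-i|-1$. For $j=i$, use (23) alone. This gives
$$\Delta_j\le C\Lambda_i\,(1+|j-i|)^2\rho_0^{|j-i|-D_i}|h|.$$
Set $\rho=\sqrt{\rho_0}$ and $S_i=C\Lambda_i\rho_0^{-D_i}$. Summation over $j\in\mathcal W$ proves (a), and (22) proves (b). The tail bounds for $\Lambda_i$ and $D_i$ imply (5). ∎

*Proof of Corollary 4.* By telescoping, $V(\xi)-\Psi_l(\xi)$ is the sum over $j$ of
$$\big(V(\xi^{[j,s]})+V(\xi^{[j+1,j+l]})\big)-\big(V(\xi^{[j+1,s]})+V(\xi^{[j,j+l]})\big).\tag{24}$$
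The four optimal solutions are optimal on $\mathcal I=[j+1,j+l]$. Take the two solutions of either bracket and exchange their parts to the right of an edge in $\mathcal I^+$. This produces feasible solutions for the two initial states of the other bracket. As in (15), the total cost changes by $-2\langle\delta x_k,Q_{k,k+1}\delta x_{k+1}\rangle$, where $\{k,k+1\}$ is the edge. So the modulus of (24) is always at most $C$, and it is at most $C\eta^2$ if $\mathcal I$ contains an $\eta$-pinned edge. Lemma 12 completes the proof. ∎

## 5. Counterexamples

In this section we prove Theorem 5. Write $\xi_i=(\alpha_i,\zeta_i)$. Solving for $z_i$ turns the cost in (6) into
$$\sum_i\Phi_{\zeta_i}(y_i)+\kappa\sum_{\{i,j\}\in\mathcal E}\|y_i-y_j\|^2,$$
to be minimized over $y_i\in H^1$ with $y_i(0)=\alpha_i$. Here
$$\Phi_\zeta(y)=\|y\|_{H^1}^2+\zeta^2G(y),\qquad G(y)=\int_0^\infty e^{-2t-2\int_0^ty^2}dt.$$

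**Lemma 14.** *Let the graph be connected (a single node is allowed), let $\kappa>0$, and let all $\alpha_i\ge0$. If $y\not\equiv0$ is optimal, then all $y_i$ have the same strict sign on $(0,\infty)$.*

*Proof.* The functions $Y_i=|y_i|$ are feasible and cost no more. So they are optimal, and $y_iy_j\ge0$ along edges. The Euler–Lagrange equations read $\ddot Y_i=c_i(t)Y_i-\kappa\sum_{j\sim i}Y_j$ with continuous $c_i$. If $Y_i(t_0)=0$ for some $t_0>0$, then $\dot Y_i(t_0)=0$ and $\ddot Y_i(t_0)\ge0$. This forces $Y_j(t_0)=0$ for all neighbors $j$. By connectedness $Y(t_0)=\dot Y(t_0)=0$, so $Y\equiv0$, a contradiction. ∎

*Two types of trajectories.* Since $G(y)<G(0)$ for $y\ne0$, we can fix $\zeta^*\ge3$ such that $y=0$ is not optimal for a single node starting at $(0,\zeta^*)$. Put $r_0=\zeta^*+2$.

The functional $G$ is weakly sequentially continuous on $H^1$. Hence, if single-node initial states converge and the corresponding trajectories are optimal up to $o(1)$, a subsequence converges weakly and in norm, thus strongly, to a minimizer for the limit state. With Lemma 14, the minimizers for $(0,\zeta^*)$ therefore form a set $\mathcal M\cup-\mathcal M$, where $\mathcal M$ is compact and consists of positive functions.

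Let $2\gamma=\min_{y,y'\in\mathcal M}\langle y,y'\rangle>0$. Choose $\lambda>0$ with $\lambda^2\le\gamma/2$ such that any two functions within $L_2$-distance $\lambda$ of $\mathcal M$ have inner product at least $\gamma$. Call these functions *plus* and their negatives *minus*. A plus and a minus function are at distance at least $c_0=2\sqrt\gamma$. A minus function is at distance at least $\lambda$ from every nonnegative function.

Now let the graph have degree at most $6$, let $\kappa\le1/24$, and let $y$ be optimal for some $\xi\in\Omega$. At a node where $\|y_i\|_{H^1}$ is largest, comparison with $\alpha_ie^{-t}$ gives $\|y_i\|_{H^1}^2\le C+12\kappa\|y_i\|_{H^1}^2$. So $\|y_i\|_{H^1}\le C$ at all nodes, with $C$ depending only on $\zeta^*$. It follows that each $y_i$ minimizes $\Phi_{\zeta_i}$ up to $C\kappa$. Adding multiples of $e^{-t}$ to $y_i$ shows that $V$ is $C$-Lipschitz in each $\alpha_i$.

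By the compactness above, there is $h_0\in(0,1/24]$ such that $y_i$ is plus or minus whenever $\kappa,|\alpha_i|,|\zeta_i-\zeta^*|\le h_0$. The single-node minimizers for $(h_0,\zeta^*)$ are positive by Lemma 14. We fix $\kappa\in(0,h_0]$ so small that $\xi_i=(h_0,\zeta^*)$ forces $y_i$ to be at distance less than $\lambda$ from one of them. Such a $y_i$ is plus.

*Proof of Theorem 5(a).* By Lemma 14, all $y_j^+$ are positive, hence plus. By symmetry, all $y_j^-$ are minus. ∎

For part (b), let $\mathfrak A$ be the family of finite connected sets $A\subset\mathbb Z^3$ that contain $0$ and have connected complement. From now on $\partial A$ denotes the edge boundary. We use three known facts, all discussed by Ding and Zhuang (2021).

- **(F1)** At most $C^n$ sets $A\in\mathfrak A$ have $|\partial A|=n$.
- **(F2)** For independent standard Gaussians $\omega_i$, one has $\mathbb E\sup_{A\in\mathfrak A}|\sum_{i\in A}\omega_i|/|\partial A|<\infty$. This follows from the Gaussian tail bound of Chalker (1983) and Fisher et al. (1984).
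- **(F3)** Let $X$ be a centered process and $Z$ a centered Gaussian process on a finite index set. If each increment of $X$ has sub-Gaussian norm at most $\varepsilon$ times the standard deviation of the corresponding increment of $Z$, then $\mathbb E\sup X\le C\varepsilon\,\mathbb E\sup Z$ (Talagrand, 2005).

*Proof of Theorem 5(b).* Let $\alpha_i$ be uniform on $[-\varepsilon,\varepsilon]$, with $\varepsilon\le h_0$. Independently, let $\zeta_i$ be uniform on $[\zeta^*-h_0,\zeta^*+h_0]$ with probability $1-q$, and uniform on $[-1,1]$ with probability $q$. In the latter case we call $i$ *vacant*. For all $\varepsilon,q>0$ this law satisfies Assumption 2. The constants below do not depend on $\varepsilon$, $q$ or $d$.

Define $\xi^\pm$ by resetting the surface nodes to $(\pm h_0,\zeta^*)$. By symmetry, it suffices to show that, with probability at least $3/4$, $y_0$ is plus in every optimal solution for $\xi^+$.

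Suppose $y_0$ is not plus. Take the component of non-plus nodes containing $0$ and fill its holes. This gives a set $A\in\mathfrak A$ that avoids the surface. Each edge of $\partial A$ joins a minus or vacant node in $A$ to a plus node outside.

Let $\xi^A$ arise from $\xi^+$ by reversing the signs of the $\alpha_i$ in $A$, and put $U_A=V(\xi^+)-V(\xi^A)$. Reversing the signs of the $y_i$ in $A$ gives a feasible solution for $\xi^A$ and changes the cost by
$$4\kappa\sum_{\{i,j\}\in\partial A}\langle y_i,y_j\rangle.$$
Each term is at most $C$, and it is at most $-\gamma$ if its inner node is not vacant. Hence, for a constant $\beta>0$, either at least $\beta|\partial A|$ edges of $\partial A$ have a vacant inner node, or
$$U_A\ge2\kappa\gamma|\partial A|.\tag{25}$$
By (F1), the probability that the first alternative occurs for some $A$ is at most $\sum_{n\ge1}(2C)^nq^{\beta n/6}$. This is below $1/8$ for small $q$.

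For the second alternative, fix $A,A'$ and condition on everything except the signs of the $\alpha_i$ in $A\triangle A'$. Then $U_A-U_{A'}$ is an odd function of these signs, and each sign changes it by at most $C\varepsilon$. By McDiarmid's inequality, it is centered and has sub-Gaussian norm at most $C\varepsilon|A\triangle A'|^{1/2}$. This includes the case $A'=\emptyset$, where $U_\emptyset=0$. If $b=|\partial A|\ge b'=|\partial A'|>0$, the sub-Gaussian norm of $U_A/b-U_{A'}/b'$ is therefore at most
$$C\varepsilon\Big(\frac{|A\triangle A'|^{1/2}}{b}+|A'|^{1/2}\Big(\frac1{b'}-\frac1b\Big)\Big)\le2C\varepsilon\Big\|\frac{\mathbf 1_A}{b}-\frac{\mathbf 1_{A'}}{b'}\Big\|_{\ell_2}.$$
Apply (F3) to $U_A/|\partial A|$ and the Gaussian process in (F2), both extended by the value $0$ at $A=\emptyset$. This gives $\mathbb E\sup_A(U_A/|\partial A|)_+\le C\varepsilon$. For small $\varepsilon$, the probability that (25) holds for some $A$ is thus below $1/8$. ∎

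The density requirement in Assumption 2 cannot be dropped either. On a chain, take all $\alpha_i=0$ and the above law of the $\zeta_i$. By Lemma 14, the perturbations $\alpha_1=\pm h$ make every non-vacant node plus or minus, respectively, however small $h>0$ is.

## 6. Conclusion

For chains of smooth, control-affine, null-controllable subsystems coupled through a quadratic cost, exponential decay of sensitivity extends from the zero solution to typical nonzero solutions in the sense of Assumption 2, at any coupling strength. It does not extend to all reference states, and the decay of boundary influence does not extend to three-dimensional grids. Planar grids, coupled dynamics, control constraints and exponential decay in the mean are not covered by our argument and remain to be studied.
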